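# The Cost of Detecting Equilibration for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov chain Monte Carlo calculation must decide which early samples to throw away, usually without knowing the time $m$ that the chain needs to equilibrate. This article determines, up to constant factors, the worst-case cost of that decision. The cost is the number of samples lost, as measured by the mean square error. The setting is that of mixing finite-state chains, reversible or not, with a bounded relaxation time, a bounded normalized 24th moment of the observable, and a large sampling budget. Methods see only the values of the observable. If $m$ is known, the loss is of order $m$. If $m$ is unknown, and a method must have bounded loss on independent samples, then the best loss for a single run is of order $m\ln m$, and no arrangement of runs fixed in advance does better. A method that replays suspicious parts of the run from saved states reduces the loss to order $m\sqrt{\ln m}$, and this order is optimal.

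## 1 Overview

Skeel [18] calls a state *equilibrated* if, for a very long run from that state, the mean square error is minimized by discarding nothing. The criterion rests on the $1/N^2$ term in the error of an average of $N$ samples, and evaluating it requires knowledge of the chain. He also raises the practical problem of recognizing when equilibration has occurred. Here we ask how well that problem can be solved when success is judged by the same term of the error.

Section 2 expresses this term as a number of lost samples. It also defines a class of methods that contains single runs, multiple runs, and restarts chosen in the light of the data. Under the assumptions given in the abstract, the optimal worst-case losses are as follows.

| Equilibration time $m$ | Arrangement of runs | Order of the loss |
|---|---|---|
| known | any | $m$ |
| unknown | fixed in advance | $m\ln m$ |
| unknown | chosen from the data | $m\sqrt{\ln m}$ |

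In the last two rows the method must have bounded loss when the samples happen to be independent. The table bears on the old choice between one long run and several shorter ones [7, 9, 11, 21]. One long run has the optimal order among fixed arrangements, but every fixed arrangement is beaten by an unbounded factor.

The following heuristic explains the rates. Suppose that each of the first $m$ values is biased by $z/\sqrt m$ standard deviations. Keeping them costs $mz^2$ samples. Discarding them by mistake costs $m$ samples, so such a mistake can be allowed a probability of only about $1/m$. A single run must therefore keep them unless $z^2\gtrsim\ln m$. Repeating the doubtful part $k$ times raises the evidence to $kz^2$ and puts $km$ samples at risk. The cost becomes the smaller of $mz^2$ and $(m\ln m)/z^2$, which is at most $m\sqrt{\ln m}$.

Section 3 proves the lower bounds. The upper bounds must cope with a transient that is random and of arbitrary size, and with an unknown mean and variance. Section 4 constructs tests for one block of the run, and Section 5 assembles them into complete methods. Section 6 discusses limitations and open questions.

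## 2 Markov Chain Monte Carlo Strategies

Let $P$ be an irreducible aperiodic transition matrix with stationary distribution $\pi$. Write $P=e\pi^{\mathsf T}+Q$, where $e$ is the vector of ones. Let $A$ be an observable with stationary mean $\mu$, and set $f=A-\mu$. Assume that the asymptotic variance
$$\alpha=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{t=0}^{N-1}A(x_t)$$
is positive. Angle brackets denote expectations. The norm $\|\cdot\|_q$ is that of $L^q(\pi)$ for a function of the state, and the usual $L^q$ norm for a random variable.

**Definition 1** *A* strategy *with budget $N$ begins at a state $x$ and makes at most $N$ moves. In each move it selects $x$ or a state generated earlier, applies one independent transition of $P$ to it, and is told the value of $A$ at the new state. The selections and the final estimate $\hat\mu$ may depend only on the values seen and on private randomness. The strategy has a* fixed design *if the tree of moves is deterministic.*

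A single run has a fixed design, whatever is done with its output. So does a set of runs of prescribed lengths.

**Definition 2** *The* loss *of a strategy is*
$$\mathcal L=\frac{N^2}{\alpha}\left(\langle(\hat\mu-\mu)^2\rangle-\frac\alpha N\right).$$

Because $\alpha/(N-r)\approx\alpha/N+\alpha r/N^2$, the loss counts wasted samples. It is a deficiency in the sense of Hodges and Lehmann [13]. For the average that omits the first $r$ values, it tends to $\beta_r(x)/\alpha$ as $N\to\infty$, with $\beta_r$ as in [18, Proposition 3]. Thus $x$ is equilibrated exactly when $r=0$ minimizes the limiting loss.

**Definition 3** *Let $d_x(t)$ be the total variation distance between $P^t(x,\cdot)$ and $\pi$. The* equilibration time *$m(x)$ is the least positive integer $m$ such that $d_x(t)\le2^{1-t/m}$ for all $t\ge0$. Put $\bar m=\max_xm(x)$. The class $\mathcal C(\tau,\kappa)$ consists of the pairs $(P,A)$ with*
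$$\|Q^\tau\|_{L^2(\pi)\to L^2(\pi)}\le\tfrac12,\qquad\|f\|_{24}\le\kappa\sqrt\alpha .$$

By submultiplicativity, $\bar m$ is at most the usual mixing time to distance $1/4$. The conditions defining $\mathcal C(\tau,\kappa)$ concern behavior in equilibrium. They bound neither $m(x)$ nor the values of $A$ met on the way to equilibrium, since the states involved can have tiny stationary probability.

Practical rules for choosing the truncation point include reverse cumulative averaging [22], the marginal standard error rule [20], and Chodera's method [6]. Wang and Glynn [19] analyze the second of these and give examples in which a variant of it misjudges the transient. Stopping and deletion rules with guarantees on the distribution of the resulting state are studied in [1, 2]. Rudolf [17] bounds the mean square error when the burn-in is chosen from prior information on the chain and its start.

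A logarithmic penalty for an unknown scale is familiar in nonparametric estimation from Lepskii [15] and Brown and Low [5], and the rate $m\ln m$ has the same origin. That adaptive sampling can reduce logarithmic factors is known in sparse detection [12]. To our knowledge, matching bounds for the loss due to an unknown equilibration time, and the rate $m\sqrt{\ln m}$ in particular, are new.

## 3 Lower Bounds on the Loss

Let $q_u$ be the distribution on $\{-1,1\}$ given by $q_u(y)=e^{uy}/(2\cosh u)$. Its mean is $\tanh u$.

**Example 1** *For $|u|\le1$, the* independent chain *draws each state $y$ from $q_u$. It has $A(y)=y$ and starts at $1$. It belongs to $\mathcal C(1,3)$ and has $\bar m=1$.*

**Example 2** *The* ladder *has states $(l,y)$ with $0\le l\le m$ and $y=\pm1$. It has $A(l,y)=y$ and starts at $(0,1)$. The level $l$ rises by one with probability $1-\eta$ and falls by one with probability $\eta$, staying put if the move is impossible. Then $y$ is drawn from $q_u$ if the new level is $m$, and from $q_{u'}$ otherwise.*

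For $0<\eta<1$ the ladder is mixing and reversible. As $\eta\to0$, its eigenvalues other than $1$ tend to zero, so $\|Q\|\to0$ by reversibility. Also $\mu\to\tanh u$, $\alpha\to1-\tanh^2u$, and $\max_xd_x(m)\to0$. Hence, for $|u|\le1$ and small $\eta$, the ladder belongs to $\mathcal C(1,3)$ and has $\bar m\le m$. In the limit $\eta\to0$, omitting the first $m$ values gives a loss of $mN/(N-m)$.

**Theorem 1** *For each $\varepsilon>0$ there is a number $r_\varepsilon$ with the following property. Let $b\ge1$ and $r_\varepsilon b\le m\le N$, and consider a strategy with budget $N$. Each bound below holds for some reversible ladder in $\mathcal C(1,3)$ with $\bar m\le m$.*

*(a) Without further assumptions, $\mathcal L\ge(1-\varepsilon)m$.*

*(b) If the loss is at most $b$ on every chain of Example 1, then*
$$\mathcal L\ge(1-\varepsilon)\,m\sqrt{2\ln(m/b)} .$$

*(c) If, in addition, the design is fixed, then*
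$$\mathcal L\ge(2-\varepsilon)\,m\ln(m/b).$$

*Proof.* We may assume that exactly $N$ moves are made and that $|\hat\mu|\le1$. Since $N$ is fixed, the loss is continuous as $\eta\to0$. It therefore suffices to treat $\eta=0$, with $\mu=\tanh u$ and $\alpha=1-\mu^2=d\mu/du$.

Call a move *early* if it ends below level $m$, and let $n$ be the number of early moves. Then $n\ge m-1$, because either all moves are early or level $m$ is reached. Let $X$ be the sum of $y-\mu$ over all moves and $B$ the same sum over the early moves. Put
$$U=N(\hat\mu-\mu)-X .$$

Fix $0<\gamma<1/10$. In this proof, constants $C$ may depend on $\gamma$. Let $z_1,z_2$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$. For a number $0<\delta_0\le1$, choose the parameters at random by
$$u=\gamma z_1,\qquad \delta=u'-u=\delta_0(1+\gamma z_2).$$
Let $\zeta$ be the derivative of the logarithm of the density of $(u,u')$ with respect to $u$, at fixed $u'$. Then $\langle\zeta^2\rangle\le C/\delta_0^2$.

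The corresponding derivative of the log-likelihood of the observed values is $X-B$. Integration by parts in $u$, as in the van Trees inequality [10], gives
$$\langle(\hat\mu-\mu)(X-B+\zeta)\rangle=\langle\alpha\rangle .$$
Given the parameters, $X-B$ is a sum of martingale differences, so
$$\langle(X-B+\zeta)^2\rangle=\langle(N-n)\alpha\rangle+\langle\zeta^2\rangle .$$
Expanding the square of $U+B-\zeta=N(\hat\mu-\mu)-(X-B+\zeta)$ now yields
$$\langle\alpha\mathcal L\rangle=\langle\alpha n\rangle+\langle(U+B-\zeta)^2\rangle-\langle\zeta^2\rangle. \tag{1}$$
Since $1-\gamma^2\le\alpha\le1$, taking $\delta_0=1$ and $\gamma$ small proves (a).

For (b) and (c), let the subscript $0$ on an expectation refer to the independent chain, with the same distribution of $u$. The same calculation applies with $n=B=0$ and with the logarithmic derivative of the density of $u$ alone. The hypothesis on the loss then gives
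$$\langle U^2\rangle_0\le Cb. \tag{2}$$

Put $\Lambda=\ln(m/b)$, and let limits refer to $m/b\to\infty$. Let $n_0\ge m-1$ be a deterministic lower bound for $n$. We will choose $n_0$ and $\delta_0$ so that $\delta_0\to0$ and $n_0\delta_0^2\to\infty$.

Let $\xi$ be the sum of $y-\tanh u'$ over the early moves. The early values can be read in order from one list of independent draws from $q_{u'}$. By the Hájek–Rényi inequality,
$$\Pr(|\xi|>\gamma n\delta\mid u,u')\le\frac{2}{\gamma^2n_0\delta^2}\to0 .$$
Given the parameters, let $\Psi$ be the log-likelihood ratio of the ladder against the independent chain. Since $(\ln\cosh)''\le1$, we have $\Psi\le\delta\xi+n\delta^2/2$. Also $B=\xi+n(\tanh u'-\tanh u)$. Hence, with probability tending to one,
$$\Psi\le(\tfrac12+\gamma)n\delta^2,\qquad B\ge(1-3\gamma)n_0\delta_0 .$$
On this event, $\Psi\le\Lambda$ whenever
$$n\le n_1:=\frac{2\Lambda}{(1+2\gamma)(1+\gamma)^2\delta_0^2}.$$
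A change of measure, in the manner of [5], and Eq. (2) give
$$\Pr(\Psi\le\Lambda,\ |U|>\gamma n_0\delta_0)\le\frac{Cbe^{\Lambda}}{n_0^2\delta_0^2}=\frac{Cm}{n_0^2\delta_0^2}\to0 .$$
Moreover $\langle\zeta^2\rangle=o(n_0)$, so $|\zeta|\le\gamma n_0\delta_0$ with probability tending to one. Consequently, with probability tending to one,
$$n>n_1\quad\text{or}\quad U+B-\zeta\ge(1-5\gamma)n_0\delta_0. \tag{3}$$

For (b), take $n_0=m-1$ and $\delta_0^2=\sqrt{2\Lambda}/m$. Either alternative in (3) makes $\alpha n+(U+B-\zeta)^2$ at least $(1-O(\gamma)-o(1))\,m\sqrt{2\Lambda}$.

For (c), the number $n$ is deterministic. Take $n_0=n$ and choose $\delta_0$ so that $n_1=n$. Only the second alternative is then possible, and it gives $(U+B-\zeta)^2\ge(2-O(\gamma))\,n\Lambda$.

In both cases Eq. (1), with $\gamma$ small, shows that some pair $(u,u')$ has the stated loss. $\square$

## 4 Tests for One Block

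The tests below are unaffected by shifting or rescaling $A$, so assume $\mu=0$ and $\alpha=1$. The constants $C$ and $\rho<1$ depend only on $\tau$ and $\kappa$.

Interpolation between $L^2$ and $L^\infty$ shows that every function $u$ of stationary mean zero satisfies
$$\|P^tu\|_q\le C\rho^t\|u\|_q,\qquad2\le q\le24. \tag{4}$$
The same is true of the time reversal $\hat P$. Define
$$g=\sum_{t\ge0}P^tf,\qquad h=f^2+2fPg,\qquad v=P(g^2)-(Pg)^2 .$$
Then $\|g\|_{24}$, $\|h\|_{12}$ and $\|v\|_{12}$ are at most $C$. Both $h$ and $v$ have stationary mean $\alpha=1$. The martingale differences $\xi_t=g(x_{t+1})-Pg(x_t)$ have conditional variances $v(x_t)$, and
$$\sum_{t=0}^{n-1}f(x_t)=\sum_{t=0}^{n-1}\xi_t+g(x_0)-g(x_n). \tag{5}$$
Burkholder's inequality gives $\|\sum\xi_t\|_q^2\le C\sum\|\xi_t\|_q^2$ for any martingale differences. Applied to the analogue of (5) for $u$, it shows that a stationary chain satisfies
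$$\Big\|\sum_{t<n}u(x_t)\Big\|_q\le C\sqrt n\,\|u\|_q,\qquad2\le q\le24. \tag{6}$$

A *stretch* is a sequence of $n$ consecutive states, extended in the analysis by one further step so that (5) applies. Call it *regular* if
$$\sum_{t<n}(\xi_t^2+v(x_t))\le3n\quad\text{and}\quad|g(x_0)-g(x_n)|\le n^{1/4}.$$
For $n=2^j$ with $j\ge7$, a stretch provides an estimate $\hat\alpha$ of $\alpha$. Cut it into batches of length $\ell=2^{\lfloor j/2\rfloor}$, group these into disjoint consecutive pairs, and set
$$\hat\alpha=\frac1n\sum_{\text{pairs}}(\text{first batch sum}-\text{second batch sum})^2 .$$

**Proposition 1** *(a) Given $x_0=y$, the sum of $f$ over any $n$ consecutive times has second moment $n+c(y)$ for some function $c$ with $\|c\|_2\le C$.*

*(b) A stationary stretch is irregular with probability at most $Cn^{-6}$.*

*(c) For a stationary stretch, $\|\hat\alpha-1\|_{12}\le Cn^{-1/4}$.*

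*Proof.* Expanding the square and using the Markov property gives, for any start,
$$\Big\langle\Big(\sum_{t=s}^{r-1}f(x_t)\Big)^2\Big\rangle=\sum_{t=s}^{r-1}\big\langle(h-2fP^{r-t}g)(x_t)\big\rangle. \tag{7}$$
By (4), the norms $\|P^t(h-1)\|_2$ and $\|fP^tg\|_2$ are at most $C\rho^t$. This proves (a).

Burkholder's inequality and (6) bound the $L^{12}$ norms of $\sum(\xi_t^2-v(x_t))$ and $\sum(v(x_t)-1)$ by $C\sqrt n$. Markov's inequality and $\|g\|_{24}\le C$ give (b).

For (c), by (5) the $i$th difference is a signed sum $M_i$ of $2\ell$ martingale differences, plus a term of $L^{24}$ norm at most $C$. Since $\|M_i\|_{24}\le C\sqrt\ell$, its square differs from $M_i^2$ by at most $C\sqrt\ell$ in $L^{12}$. Given the history at the start of the pair, $M_i^2$ has mean $\sum_{t<2\ell}P^tv$, which is within $C$ of $2\ell$ in $L^{12}$. Applying Burkholder's inequality to the $M_i^2$ minus these conditional means gives
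$$n\|\hat\alpha-1\|_{12}\le C(n/\ell)\sqrt\ell+C\ell\sqrt{n/\ell}\le Cn^{3/4}.\qquad\square$$

Fix $j\ge7$, and put
$$n=2^j,\qquad\lambda=\lceil\sqrt j\,\rceil,\qquad K=\lambda^4 .$$
From a state $y$, called the *checkpoint*, consider $K+1$ independent runs of $j^2+n$ moves. Let $V_0,\dots,V_K$ be the sums of $A$ over their last $n$ states. The stretch giving $V_0$ is the *block* under test, and the other runs are its *replays*.

There are also $K+1$ *reference* stretches, with sums $V'_0,\dots,V'_K$, and a *calibration* stretch, which gives $\hat\alpha$. In the *ideal experiment*, these $K+2$ stretches are stationary and are independent of each other and of everything else.

For a set $I$ of indices, put $\Delta_I=\sum_{i\in I}(V_i-V_i')$. With $w=128\,n\hat\alpha$, call $I$
$$\textit{high}\ \text{ if }\ \Delta_I^2>w\lambda|I|,\qquad\textit{very high}\ \text{ if }\ \Delta_I^2>w\lambda^2|I| .$$

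The *simple test* makes no replays and accepts unless $\{0\}$ is very high. Like Geweke's diagnostic [8], it compares an early window with a late one.

For the *replay test*, divide $1,\dots,K$ into $\lambda^3$ consecutive groups of size $\lambda$. Call a group *marked* if it is high or contains a high singleton. The test stops at its first decision.

1. Accept if $\{0\}$ is not high. Reject if it is very high.
2. Make the replays one at a time. Reject as soon as $\lambda$ of the singletons $\{1\},\{2\},\dots$ have been found high.
3. After replay $\lambda$, accept if the first group is unmarked.
4. After replay $K$, reject if $\{1,\dots,K\}$ is very high or at least $\lambda$ groups are high. Otherwise accept.

Sampling until a fixed number of exceedances, as in step 2, is a device also used in [4].

For either test, let $k$ be the number of replays made, and let $W=V_0+\dots+V_k$. Put $\phi=\lambda^2$ for the simple test and $\phi=\lambda$ for the replay test. The next result requires nothing of the checkpoint.

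**Proposition 2** *In the ideal experiment, for every $y$,*
$$\langle k\rangle\le\lambda,\qquad\langle W^2\,1_{\rm accept}\rangle\le C\phi n .$$

*Proof.* Condition on $\hat\alpha$, so that the differences $V_i-V_i'$ are independent and identically distributed. Let $p$ be the probability that a singleton is high. Replays begin with probability at most $p$. If $p>0$, the mean wait for $\lambda$ high singletons is $\lambda/p$. Thus $\langle k\rangle\le\lambda$.

Write $\Delta=\Delta_{\{0,\dots,k\}}$. If the simple test accepts, then $\Delta^2\le w\lambda^2$. The replay test can accept in three ways.

At step 1, we have $\Delta^2\le w\lambda$.

At step 3, we have $\Delta^2\le4w\lambda^2$. Acceptance there has probability at most $p(1-p)^\lambda\le1/\lambda$.

At step 4, we have $\Delta^2\le4w\lambda^2K$. Let $E$ be the event that fewer than $\lambda$ of $\{1\},\dots,\{K\}$ are high and fewer than $\lambda$ groups are high. Acceptance at step 4 requires that $\{0\}$ be high, that $E$ occur, and that the first group be marked. The event $E$ is invariant under permutations of the groups, and on it fewer than $2\lambda$ of the $\lambda^3$ groups are marked. So acceptance at step 4 has probability at most $2\lambda^{-2}p\Pr(E)$. By exchangeability of the $K+1$ singletons,
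$$p\Pr(E)\le\Pr(\{0\}\text{ is high and at most }\lambda\text{ singletons are high})\le\lambda/K .$$

The three contributions to $\langle\Delta^21_{\rm accept}\mid\hat\alpha\rangle$ total at most $(1+4+8)w\lambda$. Proposition 1(c) gives $\langle w\rangle\le Cn$.

Finally, $W=\Delta+\sum_i1_{k\ge i}V_i'$. The event $k\ge i$ is decided before reference $i$ is examined, so the terms of this sum are orthogonal. Its second moment is at most $Cn\langle k+1\rangle\le C\lambda n$. $\square$

**Proposition 3** *In the ideal experiment with $y$ drawn from $\pi$,*
$$\Pr(k\ge1)\le Ce^{-\lambda},\qquad\Pr({\rm reject})\le Cn^{-3}.$$

*Proof.* By enlarging $C$ we may assume that $j$ is large. Call $y$ *good* if the stretch of a replay from $y$ is irregular with probability at most $1/n$. By Proposition 1, outside an event of probability $Cn^{-3}$ the checkpoint is good and $\hat\alpha\ge1/2$. Condition on such values of $y$ and $\hat\alpha$.

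We use [3, Theorem 2.1]: if $M$ is a finite sum of square-integrable martingale differences, and $\Sigma$ is the sum of their squares and their conditional variances, then for $a,s>0$,
$$\Pr(|M|\ge a,\ \Sigma\le s)\le2e^{-a^2/(2s)} .$$

String together, with signs, the martingale parts (5) of the $2|I|$ stretches in $\Delta_I$. If all these stretches are regular, then $\Sigma\le6n|I|$, and the end terms total at most $2|I|n^{1/4}\le\sqrt{n|I|}$. For $z\ge1$, the inequality $\Delta_I^2>wz|I|$ then forces $|M|>7\sqrt{zn|I|}$. Hence
$$\Pr(\Delta_I^2>wz|I|\text{ and all its stretches are regular})\le2e^{-4z}. \tag{8}$$

Taking $z=\lambda$, any given set is high with probability at most $2e^{-4\lambda}+CK/n\le3e^{-4\lambda}$. This gives the first assertion.

Disjoint sets are high independently. So the probability of at least $\lambda$ high singletons among the replays is at most
$$(3Ke^{-4\lambda})^\lambda\le e^{-3\lambda^2}\le n^{-3},$$
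and the same bound holds for at least $\lambda$ high groups. The other causes of rejection are that $\{0\}$ or $\{1,\dots,K\}$ is very high. For these, use (8) with $z=\lambda^2$, and note that the unconditional probability of any irregular stretch is at most $CKn^{-6}$. $\square$

## 5 Upper Bounds on the Loss

The two strategies differ only in the test that they use. A subscript $j$ indicates the quantities of Section 4 for $n_j=2^j$.

Both strategies have a *main run* $x_0=x,x_1,\dots$. For $7\le j\le J$, block $j$ occupies the times $n_j\le t<2n_j$. Its checkpoint is the state at time $n_j-1-j^2$, which is at least $n_j/2$. Put
$$\Gamma=2^{J+1},\qquad s=\sum_{j=7}^J(K_j+2),\qquad H=4(s+1)\Gamma .$$
The $s$ reference and calibration stretches are taken from the main run. They begin at times $4\Gamma,8\Gamma,\dots,4s\Gamma$, in any fixed order. Let $J$ be the largest integer for which $H\le N/4$. Since $s=O(J^3)$, the number $\Gamma$ is at least a numerical constant times $N/\ln^3N$.

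The procedure is as follows.

1. Run the chain to time $H$, and test every block.
2. Continue the main run to time $L-1$, where $L=N-\sum_jk_j(n_j+j^2)$. There are now $N$ values in all.
3. Discard the first $128$ values of the main run, the first $j^2$ values of each replay of block $j$, and every rejected block with its replays. Let $D$ be the number of values discarded.
4. Replace each discarded value by the average of $A(x_t)$ over $H\le t<L$, and report the average of the $N$ resulting values.

By construction, $D\le N/16$ and $L-H\ge N/2$. With the simple test this is the *single-run strategy*. With the replay test it is the *replay strategy*. Accepted replays count toward the estimate, which is what makes a false suspicion cheap.

Either strategy can be used with a *step size* $b$. This means treating $b$ consecutive moves as one move, whose value is their average, with budget $\lfloor N/b\rfloor$.

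**Theorem 2** *There are numerical constants $c_0>0$ and $N_0$ such that the following holds. Let $(P,A)\in\mathcal C(\tau,\kappa)$, let $b$ be a positive integer, and let $N\ge N_0b$. For any starting state $x$, put $m=\max(m(x),b)$ and $R=\max|f|$. With step size $b$,*
$$\mathcal L\le Cm\,\psi(m/b)+C\,\frac{R^2}{\alpha}\,N^4\exp\left(-\frac{c_0N}{\max(\bar m,b)\ln^3N}\right), \tag{9}$$
*where $\psi(z)=1+\ln z$ for the single-run strategy and $\psi(z)=\sqrt{1+\ln z}$ for the replay strategy. The constant $C$ depends only on upper bounds for $\tau/b$ and $\kappa\sqrt\tau$.*

The last term vanishes as $N\to\infty$. The strategies use only $N$ and $b$, and $C$ does not depend on the number of states. Taking $b=m(x)$ gives the first row of the table in Section 1. Taking $b=1$ gives bounded loss on Example 1, and hence the other two rows. More generally, for large $N$ the loss on Example 1 is $O(b)$, so Theorem 1 shows that the first term of (9) has the optimal order whenever $m/b$ is large.

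*Proof.* Until the last step, let $b=1$, $\mu=0$ and $\alpha=1$. Imagine that all possible replays, and the main run up to time $N$, have been generated, whether or not they are used.

*Step 1: a time at which the run has equilibrated.* We use the construction behind maximal coupling [16]. Let $\pi_t$ be the distribution of $x_t$. Put $\sigma_t=\min(\pi_t,\pi)$ and $\sigma_{-1}=0$, and note that $\sigma_{t-1}P\le\sigma_t$. Define a randomized stopping time $T$ as follows. If it has not occurred before time $t$ and $x_t=y$, it occurs with probability
$$\frac{(\sigma_t-\sigma_{t-1}P)(y)}{(\pi_t-\sigma_{t-1}P)(y)} .$$
By induction, $\Pr(T\le t,\ x_t=y)=\sigma_t(y)$, so $\Pr(T>t)=d_x(t)$.

Let $\theta$ be the least power of two that is at least $\max(128,2T)$. Then
$$\Pr(\theta\le t,\ x_t=y)\le\pi_y,\qquad\Pr(\theta>t)\le C2^{-t/(4m)}. \tag{10}$$
The indicator $\chi_j=1_{\theta\le n_j}$ is determined by the time of checkpoint $j$. Restricted to $\chi_j=1$, the distribution of that checkpoint is at most $\pi$.

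Put $p_j=\Pr(\chi_j=0)$. We have $\lambda_j\le\phi_j\le C\psi(n_j)$. Splitting the sums at $n_j=m$ and using (10) gives
$$\sum_j\sqrt{p_j\phi_jn_j}\le C\sqrt{m\psi(m)},\qquad\sum_j\sqrt{p_j}\,\phi_jn_j\le Cm\psi(m). \tag{11}$$

Let $Z_t=1_{\theta\le t}f(x_t)$. The calculation behind (7) gives
$$\Big\langle\Big(\sum_{t<r}Z_t\Big)^2\Big\rangle=\sum_{t<r}\big\langle1_{\theta\le t}(h-2fP^{r-t}g)(x_t)\big\rangle\le r+Cm, \tag{12}$$
because, by (10), the term with index $t$ is at most $1+\|h\|_2\Pr(\theta>t)^{1/2}+C\rho^{r-t}$.

*Step 2: decoupling.* Call a quantity *negligible* if it is $O(R^2N^42^{-\Gamma/(4\bar m)})$. Such quantities are covered by the last term of (9), and they are omitted below.

Given the history at any time, the main run from $\Gamma$ steps later onward is within total variation distance $2^{1-\Gamma/\bar m}$ of a stationary run. So pieces of the main run that are at least $\Gamma$ apart may be replaced by independent pieces, all but the initial one being stationary. The error in total variation is at most $2^{1-\Gamma/\bar m}$ per piece. The replays go with the initial piece.

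All sums of values below are $O(RN)$, so these replacements have negligible total effect. So does the event $\theta>\Gamma$. In particular, each block may be analyzed in the ideal experiment, conditionally on the history at its checkpoint.

*Step 3: the end of the run.* Write
$$N\hat\mu=S+\gamma Y,\qquad Y=\sum_{t=H}^{L-1}f(x_t),\qquad\gamma=1+\frac D{L-H},$$
where $S$ is the sum of all other retained values. The numbers $D$ and $L$ are determined by the replays and the main run before time $H-3\Gamma$. Decoupling and Proposition 1(a) give
$$\langle\gamma^2Y^2\rangle\le\langle\gamma^2(L-H+C)\rangle\le\langle L\rangle-H+3\langle D\rangle+C .$$
In $\langle S\gamma Y\rangle$, only the terms of $S$ with $H-\Gamma\le t<H$ survive decoupling. By (4), they contribute at most $C\sum_{t<H\le t'}\rho^{t'-t}\le C$. Propositions 2 and 3, with (11), give
$$\langle D\rangle\le128+C\sum_j\big(p_j\lambda_jn_j+j^2K_je^{-\lambda_j}+K_jn_j^{-2}\big)\le Cm\psi(m).$$
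Therefore
$$N^2\langle\hat\mu^2\rangle\le\langle S^2\rangle+\langle L\rangle-H+Cm\psi(m). \tag{13}$$

*Step 4: decomposition of $S$.* Let $a_j$ be the mean of a replay sum of block $j$, given its checkpoint. On the event $\theta\le\Gamma$,
$$S=Z+\sum_jG_j+\sum_jF_j,$$
where
$$Z=\sum_{t<H}Z_t,\qquad G_j=\chi_j\sum_{i=1}^{k_j}(V_{j,i}-a_j),$$
$$F_j=(1-\chi_j)1_{\rm accept}W_j-\chi_j1_{\rm reject}W_j+\chi_jk_ja_j .$$
By (12), $\langle Z^2\rangle\le H+Cm$.

Proposition 2 gives
$$\|(1-\chi_j)F_j\|_2\le C\sqrt{p_j\phi_jn_j}. \tag{14}$$
By (4) and (6), we have $\|\chi_ja_j\|_2\le C\rho^{j^2}$ and $\|\chi_jW_j\|_{24}\le CK_j\sqrt{n_j}$. Hölder's inequality and Proposition 3 then give
$$\|\chi_jF_j\|_2\le CK_j\sqrt{n_j}\,(n_j^{-3})^{11/24}+CK_j\rho^{j^2}\le Cn_j^{-3/4}. \tag{15}$$
It follows from (11) that $\|\sum_jF_j\|_2^2\le Cm\psi(m)$.

Condition on the main run and $T$. The replays of different blocks are then independent, and $G_j$ is a stopped sum of independent centered variables. Hence $G_j$ is orthogonal to $Z$, and to $G_{j'}$ and $F_{j'}$ for $j'\ne j$. Wald's identity and Propositions 1(a) and 3 give
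$$\langle G_j^2\rangle\le n_j\langle k_j\rangle+C\|\chi_jk_j\|_2\le n_j\langle k_j\rangle+CK_je^{-\lambda_j/2}.$$
Since $G_j$ vanishes unless $\chi_j=1$, Eq. (15) also gives $|\langle G_jF_j\rangle|\le C\sqrt{K_j}\,n_j^{-1/4}$. Both error terms are summable in $j$. Thus
$$\langle S^2\rangle\le H+\sum_jn_j\langle k_j\rangle+Cm\psi(m)+2\sum_j\langle ZF_j\rangle. \tag{16}$$

*Step 5: the remaining cross terms.* A direct use of the Cauchy–Schwarz inequality would cost a factor $\sqrt H$. Instead, fix $j$ and split the times in $Z$ into four sets.

(i) *Times $t<2n_j$.* These terms vanish unless $\chi_j=1$. By (12) and (15), they contribute at most $C\sqrt{n_j+m}\;n_j^{-3/4}$.

(ii) *Times $2n_j\le t<2\Gamma$.* After decoupling, these terms are conditionally independent of $F_j$ given the history at time $2n_j$. So their sum may be replaced by its conditional mean given that history. The $L^2$ norm of this mean can only increase if we condition instead at the later time $\theta'=\max(\theta,2n_j)$. The conditional mean is then
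$$1_{\theta'<2\Gamma}\,(g-P^{2\Gamma-\theta'}g)(x_{\theta'}).$$
By (10) and $\|g\|_4\le C$, its second moment is at most $C\sum_r\Pr(\theta'=r)^{1/2}\le Cm$. The contribution is at most $C\sqrt m\,\|F_j\|_2$.

(iii) *Times at distance less than $\Gamma$ from a reference or calibration stretch of block $j$.* These windows are at least $\Gamma$ from each other and from $[0,2\Gamma)$. We may take them to be independent and stationary, with $Z_t=f(x_t)$.

Replace the sum over each window by its conditional mean given the stretch inside it. This equals the sum over the stretch, plus a sum of terms $P^rf$ at its last state and a sum of terms $\hat P^rf$ at its first state. It has mean zero and variance at most $Cn_j$. Denote it by $\bar V_i$ for reference $i$ and by $\bar V_*$ for the calibration stretch.

The variable $F_j1_{k_j<i}$ does not depend on reference $i$. The contribution is therefore
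$$\Big\langle F_j\Big(\bar V_*+\sum_{i=0}^{k_j}\bar V_i\Big)\Big\rangle\le C\sqrt{\lambda_jn_j}\,\|F_j\|_2,$$
by the orthogonality used at the end of the proof of Proposition 2.

(iv) *All other times.* Each of these is at least $\Gamma$ from every part of the main run on which $F_j$ depends. Decoupling, one time at a time, shows that the contribution is negligible.

Summing over $j$ and using (11), (14) and (15) gives $\sum_j\langle ZF_j\rangle\le Cm\psi(m)$. Since $L+\sum_jn_jk_j\le N$, Eqs. (13) and (16) yield
$$N^2\langle\hat\mu^2\rangle\le N+Cm\psi(m),$$
apart from negligible terms. This proves (9) for $b=1$.

*Step 6: general step size.* Successive paths of $b$ states form a mixing chain on the paths of positive probability. Its initial state can be any such path ending in $x$, since the initial value is never used. The path average has asymptotic variance $\alpha/b$. The equilibration time of the initial state is at most $2\lceil m/b\rceil$, and that of any state is at most $2\lceil\bar m/b\rceil$.

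Split a stationary sum of $b$ values by residues modulo $\tau$, and apply (6) to $P^\tau$. This bounds its $L^{24}$ norm by $C_1\sqrt{b\tau}\,\|f\|_{24}$, with $C_1$ numerical. The new chain and observable therefore belong to $\mathcal C(\lceil\tau/b\rceil+1,\ C_1\kappa\sqrt\tau)$.

A loss $\mathcal L'$ for the new chain, with budget $\lfloor N/b\rfloor$, is a loss of at most $2b+4b\max(\mathcal L',0)$ for the original one. The case $b=1$ now gives (9). $\square$

## 6 Discussion

The definition of equilibrated in [18] selects a truncation point with full knowledge of the chain. Theorem 1 shows that the output alone does not allow this choice to be imitated within a constant factor in the loss. This is so even for reversible chains with a large spectral gap and a two-valued observable. Theorem 2 shows that the extra factor need only be logarithmic, and that saving $O(\ln N)$ checkpoints reduces it to the square root of a logarithm.

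The results have three limitations. First, the numerical constants were chosen to simplify the proofs, and the strategies would need tuning for practical use. Second, the strategies produce estimates, not certificates that the budget was large enough. Third, the lower bounds apply to methods that see only the observable. Methods that work inside the sampler, such as the couplings of [14], are outside the model.

The upper and lower bounds agree only up to constant factors.

**Open question 1** *Are the constants $\sqrt2$ and $2$ in Theorem 1 attained?*

The replay test depends on returning to an intermediate state.

**Open question 2** *Can the order $m\sqrt{\ln m}$ be achieved if every additional run must begin at the original starting state?*

The exponent 24 in Definition 3 is a convenience of the proof.

**Open question 3** *How many stationary moments are needed for the rates of Theorem 2, and what are the optimal rates with fewer?*
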